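\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On recovering the Parisi measure from one or two spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the limiting law of the spins at two sites of a generic $p$-spin model, taken jointly over all replicas, determines the Parisi measure, the external field and the whole spin distribution. One site, that is, the limiting law of the magnetization $\langle\sigma_1\rangle$, is enough provided that the gaps in the support of the Parisi measure do not accumulate at the top of the support. In both cases the same data determine the mixture if the support is infinite.
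\end{abstract}

\maketitle

\section{Introduction}

Fix a field $h\geq0$ and a nonzero mixture $\xi(x)=\sum_{p\geq2}\beta_p^2x^p$ with $\xi(2)<\infty$. The mixed $p$-spin model $(\xi,h)$ assigns to $\sigma\in\{\pm1\}^N$ the energy
\[
H_N(\sigma)=\sum_{p\geq2}\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\ldots,i_p\leq N}g_{i_1\ldots i_p}\sigma_{i_1}\cdots\sigma_{i_p}+h\sum_{i\leq N}\sigma_i,
\]
with independent standard Gaussian couplings. We write $\langle\cdot\rangle$ for the average over independent replicas $\sigma^1,\sigma^2,\ldots$ from the Gibbs measure, which is proportional to $e^{H_N}$. We write $\zeta$ for the Parisi measure, which is unique by \cite{AC2}. The model is called generic if the constants and the monomials $x^p$ with $\beta_p\neq0$ span a dense subspace of $C([-1,1])$.

In a generic model the overlap of two replicas converges in law to $\zeta$, and the array of all overlaps converges to that of a Ruelle probability cascade \cite{PBook}. Panchenko \cite{PSpin} showed that, under the cavity equations, the overlaps determine the limiting law of the array $(\sigma_i^\ell)$, known as the spin distribution. Auffinger and Jagannath \cite{AJ} expressed this law through branching diffusions. Following M\'ezard and Virasoro \cite{MV}, they went on to study the statistics of two and three replicas at a single site as functionals of $\zeta$.

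Our aim is to go in the opposite direction. \emph{How many sites must one observe in order to recover $\zeta$, and with it the law of all the other spins, if the mixture is not known?} The familiar way back from spins to overlaps is the identity
\begin{equation}\label{eq:naive}
\int q^k\,d\zeta(q)=\lim_{N\to\infty}\E\langle\sigma_1\cdots\sigma_k\rangle^2,
\end{equation}
which spends one site per moment. When replica symmetry is broken, the sites are also dependent, since they share the random weights of the states. It is therefore not clear that any fixed number of sites is enough. We show that two sites always are, and that one site is enough under a mild condition on the support of $\zeta$.

\subsection{Main results}
Let $q_*=\max\supp\zeta$. Let $\mu$ be the Ruelle probability cascade of $\zeta$, viewed as a random measure on the sphere of radius $\sqrt{q_*}$ in a Hilbert space. The facts that we need about it are collected in the Appendix. From now on $(\sigma^\ell)$ is an i.i.d.\ sample from $\mu$ and $R_{\ell\ell'}=(\sigma^\ell,\sigma^{\ell'})$. Let $g_1,g_2,\ldots$ be independent centered Gaussian processes with covariance $\xi'((\sigma,\sigma'))$. Define a random probability measure on $\{\pm1\}^k$ by
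\begin{equation}\label{eq:Gk}
G_k(s)\propto\int\exp\Big(\sum_{i\leq k}s_i\big(h+g_i(\sigma)\big)\Big)\,d\mu(\sigma).
\end{equation}
The \emph{spin distribution} of $(\xi,h)$ is the law of the array $(s_i^\ell)_{i,\ell\geq1}$ for which, for each $k$, the vectors $(s_1^\ell,\ldots,s_k^\ell)$, $\ell\geq1$, are distributed as a conditionally i.i.d.\ sample from $G_k$. The joint law of these vectors is the \emph{$k$-site marginal}. By de Finetti's theorem it carries the same information as the law of $G_k$.

For a generic model, this is the limiting law of the spins under the Gibbs measure and the disorder; see \cite{PSpin} and \cite[Proposition 1.1]{AJ}. (The field enters the cavity computation only through the shift by $h$.) Genericity plays no other role below, so we state the results for the law \eqref{eq:Gk} of an arbitrary model.

Define $\Theta$ by
\[
\tanh\Theta=G_1(+1)-G_1(-1).
\]
For a generic model, $\tanh\Theta$ is the limit in law of $\langle\sigma_1\rangle$. Its moments are the one-site statistics $\E s_1^1\cdots s_1^n$.

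We call $\zeta$ \emph{regular} if $q_*$ is an isolated point of $\supp\zeta$, or if $\supp\zeta$ contains $[q_*-\eps,q_*]$ for some $\eps>0$. This fails only if infinitely many gaps of the support accumulate at $q_*$. In particular $\zeta$ is regular whenever its support is a finite union of points and intervals. This is known to be the shape of the support for the Sherrington--Kirkpatrick model at all temperatures and fields \cite{L1,L2}, and for the pure $p$-spin models in zero field \cite{Zhou}. Objects attached to a second model will carry a tilde.

\begin{thm}[One site]\label{thm:one}
Let $(\xi,h)$ and $(\tilde\xi,\tilde h)$ be two models, and suppose that $\zeta$ is regular. The following are equivalent.
\begin{enumerate}
\item $\Theta$ and $\tilde\Theta$ have the same law.
\item $h=\tilde h$, $\zeta=\tilde\zeta$, and $\xi'=\tilde\xi'$ on $\supp\zeta$.
\item The two spin distributions are equal.
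\end{enumerate}
If these hold and $\supp\zeta$ is infinite, then $\xi=\tilde\xi$.
\end{thm}

Nothing is assumed about $\tilde\zeta$. For example, if the Parisi measure of a generic model has a nondegenerate interval as its support, then the limiting law of $\langle\sigma_1\rangle$ determines $h$ and every $\beta_p^2$ among all generic models. We do not prove Theorem \ref{thm:one} without regularity, but a second site removes the assumption.

\begin{thm}[Two sites]\label{thm:two}
If two models have the same two-site marginal, then statements (2) and (3) of Theorem \ref{thm:one} hold. If moreover $\supp\zeta$ is infinite, then $\xi=\tilde\xi$.
\end{thm}

Both results rest on a formula for the exponential moments of $\Theta$ in which the Parisi PDE does not appear. Put
\begin{equation}\label{eq:Zn}
T=\xi'(q_*),\qquad \tau_{\ell\ell'}=T-\xi'(R_{\ell\ell'}),\qquad S_n=\sum_{\ell<\ell'\leq n}\tau_{\ell\ell'},\qquad Z_n=\E e^{-4S_n}.
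\end{equation}

\begin{thm}\label{thm:moments}
For every model and every $n\geq1$,
\begin{equation}\label{eq:moments}
\E e^{-2n\Theta}=e^{2n^2T-2n(h+\E\tau_{12})}\,Z_n.
\end{equation}
The law of $\Theta$ determines $h$, $T$, the sequence $(Z_n)$ and the mass of $q_*$, through
\begin{gather*}
h=\E\Theta,\qquad T=\lim_{n\to\infty}\frac{\log\E e^{-2n\Theta}}{2n^2},\qquad Z_n=e^{-2n(n-1)T}\frac{\E e^{-2n\Theta}}{(\E e^{-2\Theta})^n},\\
\zeta(\{q_*\})=\max\Big\{0,\ 1+\limsup_{n\to\infty}\frac{\log Z_n}{\log n}\Big\}.
\end{gather*}
\end{thm}

The problem is then to recover the law of $\tau_{12}$ from $(Z_n)$. A single replica at distance $\tau$ from all the others contributes a factor $e^{-4(n-1)\tau}$ to $Z_n$, and any other way of splitting the replicas at that distance has about twice this exponent or more. As a result, the law of $\tau_{12}$ on $[0,b)$ and the sequence $(Z_n)$ determine its law on $[0,2b)$. The difficulty is to start this induction under full replica symmetry breaking, where our estimates recover only the Taylor series of the distribution function at $0$. Here we use the optimality of $\zeta$ to show that this function lies in a quasi-analytic class.

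\begin{rem}
We know of no earlier result that recovers the Parisi measure from a bounded number of sites. Franz, M\'ezard, Parisi and Peliti \cite{FMPP} obtain the moments of $\zeta$ from the responses to $p$-spin perturbations of all orders, which is close in spirit to \eqref{eq:naive}. Aronow and Lopatto \cite{AL} use exponentials of the cavity field with a large parameter to separate overlap levels, in order to prove the Ghirlanda--Guerra identities for a given even mixture. Reading an unknown function layer by layer from exponentially small terms is a familiar idea in inverse spectral theory \cite{Simon}. Smoothness of $\zeta$ on an interval of its support is due to Auffinger and Chen \cite{AC1}, and Section \ref{sec:top} builds on their identities, in the form given by Lopatto \cite{L2}.
\end{rem}

\section{Moments of the magnetization}\label{sec:moments}

Throughout, $\nu$ is the law of $\tau_{12}$ and $F(\tau)=\nu([0,\tau])$. Thus $0\in\supp\nu\subset[0,T]$ and $F(0)=\zeta(\{q_*\})$.

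\subsection{Preliminaries}
Let $u$ solve the Parisi PDE
\[
u_t+\tfrac12\xi''(t)\big(u_{xx}+\zeta([0,t])u_x^2\big)=0,\qquad u(1,x)=\log\cosh x.
\]
Let $B_t(\sigma)$ be the centered Gaussian process with covariance $t\wedge t'\wedge(\sigma,\sigma')$. The local field process of \cite{AJ} solves
\begin{equation}\label{eq:X}
dX_t(\sigma)=\xi''(t)\zeta([0,t])u_x(t,X_t(\sigma))\,dt+\sqrt{\xi''(t)}\,dB_t(\sigma).
\end{equation}
It starts from $h$ unless we say otherwise, and we write $X_t$ for its value at a fixed $\sigma$. We use the following standard facts \cite{AC1,AC2,JT1}. All spatial derivatives of $u$ of positive order are bounded and continuous, with $|u_x|\leq1$ and $0<u_{xx}\leq1$. For $t\geq q_*$ we have $u_x(t,\cdot)=\tanh$. From any starting point $u_x(t,X_t)$ is a martingale, so that $u_x(t,x)\to1$ as $x\to\infty$.

For $x\in\R^k$, define $G_k^x$ by \eqref{eq:Gk} with $x_i$ in place of $h$ at site $i$, keeping the same $\mu$.

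\begin{prop}[Auffinger--Jagannath {\cite[Theorem 1.2]{AJ}}]\label{prop:AJ}
Let $X^1,\ldots,X^k$ solve \eqref{eq:X} with independent driving processes and $X_0^i=x_i$. For all $s^1,\ldots,s^n\in\{\pm1\}^k$,
\[
\E\prod_{\ell\leq n}G_k^x(s^\ell)=\E\prod_{\ell\leq n}\prod_{i\leq k}\frac{1+s_i^\ell\tanh X^i_{q_*}(\sigma^\ell)}2.
\]
\end{prop}

In \cite{AJ} this is stated with all $x_i$ equal to $h$, but the starting points play no role in the proof. For finitely supported $\zeta$, it is the Bolthausen--Sznitman invariance \cite{BS,PSpin} under the weight $\prod_i\cosh(x_i+g_i)$, whose tilted kernels factor over the sites, combined with Girsanov's theorem at each site \cite[Lemma 3.2]{AJ}. The general case follows by continuity of both sides in $\zeta$ \cite[Lemma 3.3]{AJ}.

\subsection{Proof of Theorem \ref{thm:moments}}
We send the field at the first site to infinity, which makes the drift in \eqref{eq:X} deterministic. A second site is kept for later use. Write $M(\sigma)=\tanh X_{q_*}(\sigma)$.

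\begin{lem}\label{lem:ratio}
For all $s^1,\ldots,s^n\in\{\pm1\}$,
\[
\E\prod_{\ell\leq n}\frac{G_2(-1,s^\ell)}{G_2(1,1)+G_2(1,-1)}=e^{2n^2T-2n(h+\E\tau_{12})}\,\E\Big[e^{-4S_n}\prod_{\ell\leq n}\frac{1+s^\ell M(\sigma^\ell)}2\Big].
\]
\end{lem}

\begin{proof}
Apply Proposition \ref{prop:AJ} with $x=(h+y,h)$ to the vectors $(-1,s^\ell)$, multiply by $e^{2ny}$, and let $y\to\infty$. With $G_\pm=G_2(\pm1,1)+G_2(\pm1,-1)$, the factors on the left satisfy
\[
e^{2y}G_2^x(-1,s)=\frac{G_2(-1,s)}{G_++e^{-2y}G_-}\ \uparrow\ \frac{G_2(-1,s)}{G_+},
\]
so monotone convergence applies.

On the right, let $g(\sigma)=\int_0^{q_*}\sqrt{\xi''(t)}\,dB^1_t(\sigma)$. The total drift $X^1_{q_*}(\sigma)-y-h-g(\sigma)$ is bounded by $T$ in absolute value, and it converges to $\int_0^{q_*}\xi''(t)\zeta([0,t])\,dt=\E\tau_{12}$. Hence
\[
e^{2y}\,\frac{1-\tanh X^1_{q_*}(\sigma)}2=\frac{e^{2y}}{1+e^{2X^1_{q_*}(\sigma)}}\longrightarrow e^{-2(h+\E\tau_{12}+g(\sigma))},
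\]
and this quantity is dominated by $e^{2T-2g(\sigma)}$. Given the overlaps, $(g(\sigma^\ell))_\ell$ is a Gaussian vector independent of the second site. The conditional expectation of $\exp(-2\sum_\ell g(\sigma^\ell))$ is
\[
\exp\Big(2\sum_{\ell,\ell'\leq n}\xi'(R_{\ell\ell'})\Big)=e^{2n^2T-4S_n}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:moments}}]
The first marginal of $G_2$ has the law of $G_1$, and $e^{-2\Theta}=G_1(-1)/G_1(1)$. Summing Lemma \ref{lem:ratio} over $s^1,\ldots,s^n$ therefore gives \eqref{eq:moments}. The variable
\[
\Theta-h=\tfrac12\log\int e^{g_1}d\mu-\tfrac12\log\int e^{-g_1}d\mu
\]
is symmetric, hence integrable by \eqref{eq:moments}, and so $\E\Theta=h$. By Lemma \ref{lem:cascade}, for every $r>0$,
\[
e^{-2n^2r}\,\frac{F(r)}{n-1}\leq Z_n\leq1,\qquad \pi_n(F(0))\leq Z_n\leq\pi_n(F(r))+e^{-4(n-1)r},
\]
where $\pi_n(t)=n^{t-1+o(1)}$ for $t>0$. Since $F(r)>0$, the first pair of bounds gives
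\begin{equation}\label{eq:subquadratic}
\log Z_n=o(n^2).
\end{equation}
The formula for $T$ follows, and so does the formula for $Z_n$, because $Z_1=1$. The second pair of bounds gives the formula for $F(0)$ on letting $n\to\infty$ and then $r\downarrow0$.
\end{proof}

\subsection{The second site}
The weight $e^{-4S_n}$ pushes all the replicas into one state. The second site then reveals the magnetization of that state.

\begin{lem}\label{lem:state}
The two-site marginal determines the law of $\tanh X_{q_*}$.
\end{lem}

\begin{proof}
Let $\E_n$ be the expectation with density $e^{-4S_n}/Z_n$. By Lemma \ref{lem:ratio}, the two-site marginal determines $\E_n\prod_{\ell\leq k}M(\sigma^\ell)$ for all $k\leq n$. Nonnegativity of relative entropy gives $4\E_nS_n\leq-\log Z_n$. By symmetry and \eqref{eq:subquadratic}, it follows that $\E_n\tau_{12}\to0$.

Given the overlaps, $M(\sigma^1)$ has the law of $\tanh X_{q_*}$. The martingales $u_x(t,X_t(\sigma^1))$ and $u_x(t,X_t(\sigma^\ell))$ agree until time $R_{1\ell}$ and have independent noises afterwards. Since $u_{xx}\leq1$, the conditional second moment of $M(\sigma^1)-M(\sigma^\ell)$ is at most $2\tau_{1\ell}$. Therefore
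\[
\Big|\E_n\prod_{\ell\leq k}M(\sigma^\ell)-\E\tanh^kX_{q_*}\Big|\leq k\sqrt{2\E_n\tau_{12}}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Inverting the sequence $Z_n$}\label{sec:invert}

In this section $\nu$ and $\tilde\nu$ are arbitrary compactly supported probability measures on $[0,\infty)$. We denote their distribution functions by $F,\tilde F$ and their quantile functions by $\kappa,\tilde\kappa$. As explained in the Appendix, we may take $\tau_{\ell\ell'}=\kappa(V_{\ell\ell'})$ for a fixed array $V$ with uniform entries. We define $S_n$ and $Z_n$ from this array as in \eqref{eq:Zn}.

\begin{lem}\label{lem:doubling}
Suppose that $Z_n=\tilde Z_n$ for all $n$, and that $F(\tau)\geq c\tau^k$ near $0$ for some $c,k>0$. If $\nu=\tilde\nu$ on $[0,b)$ for some $b>0$, then $\nu=\tilde\nu$.
\end{lem}

\begin{proof}
It suffices to prove that $\nu=\tilde\nu$ on $[0,2b)$. Let $A_n$ be the contribution to $Z_n$ of the event that $\tau_{\ell\ell'}<b$ for all $\ell,\ell'\leq n$. It is the same for the two measures, because $\kappa\wedge b=\tilde\kappa\wedge b$. For large $n$, Lemma \ref{lem:cascade}(1) gives
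\[
A_n\geq e^{-2}\pi_n(F(n^{-2}))\geq e^{-2}c\,n^{-2k-1}.
\]
By parts (2) and (3) of the same lemma,
\[
Z_n=A_n+\frac n{n-1}A_{n-1}\int_{[b,\infty)}e^{-4(n-1)\tau}\,d\nu(\tau)+O(e^{-8(n-2)b}).
\]
Subtract the same identity for $\tilde\nu$. If $\lambda$ is the image of $\nu-\tilde\nu$ under $\tau\mapsto e^{-4\tau}$, we obtain $\int x^n\,d\lambda=O(n^{2k+1}e^{-8nb})$. Hence the Stieltjes transform of $\lambda$, which equals $\sum_nz^{-n-1}\int x^n\,d\lambda$ for large $z$, extends holomorphically to $|z|>e^{-8b}$. By Stieltjes inversion, $\lambda$ vanishes on $(e^{-8b},1]$.
\end{proof}

The next lemma starts the induction when $0$ is isolated in one of the supports.

\begin{lem}\label{lem:isolated}
Suppose that $Z_n=\tilde Z_n$ for all $n$, that $F(0)=\tilde F(0)>0$, and that $\nu((0,b))=0$ for some $b>0$. Then $\nu=\tilde\nu$.
\end{lem}

\begin{proof}
Put $a=F(0)$. By Lemma \ref{lem:cascade}, with $I=\{0\}$ in part (3),
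\[
\pi_n(a)+\pi_{n-1}(a)\int_{(0,\infty)}e^{-4(n-1)\tau}\,d\tilde\nu(\tau)\leq\tilde Z_n=Z_n\leq\pi_n(a)+e^{-4(n-1)b}.
\]
Since $\pi_{n-1}(a)\geq a/n$, letting $n\to\infty$ gives $\tilde\nu((0,b))=0$. Lemma \ref{lem:doubling} now applies.
\end{proof}

When $0$ is not isolated we use the following inequality. It shows that a discrepancy of polynomial size near $0$ is visible in $Z_n$.

\begin{lem}\label{lem:compare}
For all $n\geq2$ and $b\geq n^{-2}$,
\[
Z_n-\tilde Z_n\geq\frac1{4n}\int_0^{n^{-2}}(F-\tilde F)_+\,d\tau-2n^2\int_0^b(\tilde F-F)_+\,d\tau-e^{-4(n-1)b}.
\]
\end{lem}

\begin{proof}
Regard $Z_n$ as a nonincreasing functional $Z_n(\kappa)$ of the quantile function. Let $\kappa_1=\kappa\wedge b$, $\kappa_2=\tilde\kappa\wedge b$ and $\kappa_3=\kappa_1\vee\kappa_2$. By Lemma \ref{lem:cascade}(2),
\[
Z_n\geq Z_n(\kappa_1)-e^{-4(n-1)b}.
\]
Each $V_{\ell\ell'}$ is uniform, so
\[
\tilde Z_n\leq Z_n(\kappa_2)\leq Z_n(\kappa_3)+2n^2\int_0^1(\kappa_1-\kappa_2)_+\,dt=Z_n(\kappa_3)+2n^2\int_0^b(\tilde F-F)_+\,d\tau.
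\]

It remains to bound $Z_n(\kappa_1)-Z_n(\kappa_3)$ from below. Put $\eps=n^{-2}$ and $\Delta=(\tilde\kappa\wedge\eps-\kappa\wedge\eps)_+$. Then $\Delta\leq\kappa_3-\kappa_1$ and $\Delta\leq1/4$, and $\Delta$ vanishes on $(F(\eps),1]$. Let $E$ be the event that $V_{\ell\ell'}\leq F(\eps)$ for all $\ell,\ell'\leq n$. On $E$ we have $4\sum_{\ell<\ell'}\kappa_1(V_{\ell\ell'})\leq2$. Using $1-e^{-4\Delta}\geq2\Delta$ and Lemma \ref{lem:cascade}(1), we get
\[
Z_n(\kappa_1)-Z_n(\kappa_3)\geq2e^{-2}\,\E[\Delta(V_{12});E]\geq\frac1{4n}\int_0^1\Delta\,dt=\frac1{4n}\int_0^\eps(F-\tilde F)_+\,d\tau.\qedhere
\]
\end{proof}

\section{The Parisi measure near the top of its support}\label{sec:top}

\subsection{Preliminaries}
We return to a Parisi measure and assume that $q_*>0$. For $\tau\in[0,T]$, define $q(\tau)\in[0,q_*]$ by $\xi'(q(\tau))=T-\tau$. Then $q$ is analytic on $[0,T)$, and $\zeta$ is the image of $\nu$ under $q$. Put
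\[
m=1-F,\qquad v(\tau,x)=u_x(q(\tau),x),\qquad v_j=\partial_x^jv,
\]
and let $p(\tau)$ be the law of $X_{q(\tau)}$. It has a density when $\tau<T$. In these variables,
\begin{equation}\label{eq:system}
\partial_\tau v=\tfrac12v_{xx}+m\,vv_x,\quad v(0)=\tanh,\qquad -\partial_\tau p=\tfrac12p_{xx}-m\,(vp)_x,\quad p(T)=\delta_h.
\end{equation}

For a polynomial $P$ in $v_0,v_1,\ldots$, let $\Gamma_P(\tau)$ be the integral of $P(v_0(\tau),v_1(\tau),\ldots)$ against $p(\tau)$. By It\^o's formula, $\Gamma_P$ is Lipschitz and almost everywhere
\begin{equation}\label{eq:hierarchy}
\Gamma_P'=\Gamma_{\cA P}+m\,\Gamma_{\cB P},
\end{equation}
where
\[
\cA P=-\frac12\sum_{i,j\geq0}v_{i+1}v_{j+1}\frac{\partial^2P}{\partial v_i\partial v_j},\qquad \cB P=\sum_{j\geq1}\sum_{i=1}^j\binom jiv_iv_{j+1-i}\frac{\partial P}{\partial v_j}.
\]
See \cite[Lemma 2.1]{L2}, where time runs in the other direction.

By the optimality conditions of Jagannath and Tobasco \cite[Proposition 1.1]{JT2}, every point $t\in\supp\zeta$ minimizes $t\mapsto\int_t^1\xi''(s)(\E u_x(s,X_s)^2-s)\,ds$ and satisfies $\E u_x(t,X_t)^2=t$. In terms of $\Phi(\tau)=\int_0^\tau(\Gamma_{v_0^2}-q)$, this gives
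\begin{equation}\label{eq:optimal}
\Phi\geq0\ \text{ on }[0,T],\qquad \Phi=0\ \text{ and }\ \Gamma_{v_0^2}=q\ \text{ on }\supp\nu.
\end{equation}
By \eqref{eq:hierarchy}, $\Phi''=-\Gamma_{v_1^2}-q'$ is continuous on $[0,T)$, and almost everywhere
\begin{equation}\label{eq:rho}
\Phi'''=2\Gamma_{v_1^3}\,(\rho-m),\qquad\text{where}\qquad\rho=\frac{\Gamma_{v_2^2}-q''}{2\Gamma_{v_1^3}}.
\end{equation}
The denominator is positive because $u_{xx}>0$.

\subsection{Accumulating gaps}

\begin{prop}\label{prop:gaps}
Suppose that $\zeta$ is not regular.
\begin{enumerate}
\item There is a sequence $b_j\downarrow0$ such that $F(b_j-)-F(0)=O(b_j^K)$ for every $K$.
\item The Taylor series of $q$ at $0$ is determined by $F(0)$ and the law of $\tanh X_{q_*}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\delta=F-F(0)$ and $\cL=\cA+m(0)\cB$, and consider the formal series
\[
\hat\Gamma_P(\tau)=\sum_{k\geq0}\Gamma_{\cL^kP}(0)\frac{\tau^k}{k!}.
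\]
The derivatives of $\tanh$ are polynomials in $\tanh$, so these series depend only on $F(0)$ and the law of $\tanh X_{q_*}$. In an estimate with error $O(\tau^K)$, a formal series stands for its truncation at order $K$.

Equation \eqref{eq:hierarchy} reads $\Gamma_P'=\Gamma_{\cL P}-\delta\,\Gamma_{\cB P}$. Since $\delta$ is nondecreasing, iterating it gives, for every $K$,
\begin{equation}\label{eq:frozen}
\Gamma_P=\hat\Gamma_P+O(\tau^K+\tau\delta(\tau)),\qquad \Gamma_P'=\hat\Gamma_P'+O(\tau^K+\delta(\tau)).
\end{equation}
The second estimate holds at every point outside $\supp\nu$. Near $0$ the same two estimates hold for $\rho$, with the formal series $\hat\rho=(\hat\Gamma_{v_2^2}-q'')/(2\hat\Gamma_{v_1^3})$.

As $\zeta$ is not regular, $\supp\nu$ has gaps $(a_j,b_j)$, with endpoints in $\supp\nu$, such that $0<a_j<b_j\downarrow0$. On such a gap $m$ is constant and $\Phi$ is smooth. We look at an interior minimum, as in \cite{L2}. By \eqref{eq:optimal}, $\Phi'=0$ and $\Phi''\geq0$ at both endpoints. Thus $\Phi''$ has integral zero over the gap, and it attains its minimum on $[a_j,b_j]$ at an interior point $\tau_j$. There $\Phi'''=0$ and $\Phi''''\geq0$, so \eqref{eq:rho} gives
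\[
\rho(\tau_j)=m(0)-\delta(\tau_j),\qquad\rho'(\tau_j)\geq0.
\]
Letting $j\to\infty$ shows that $\hat\rho(0)=m(0)$. Moreover,
\begin{equation}\label{eq:delta}
(1+O(\tau_j))\,\delta(\tau_j)=m(0)-\hat\rho(\tau_j)+O(\tau_j^K).
\end{equation}

Suppose that $\hat\rho=m(0)-c\tau^k+\cdots$ with $c\neq0$ and $k\geq1$. Then $\delta(\tau_j)\sim c\tau_j^k$, so $c>0$. It follows that $\rho'(\tau_j)=-ck\tau_j^{k-1}+O(\tau_j^k)<0$ for large $j$, a contradiction. Hence $\hat\rho$ is constant, and \eqref{eq:delta} gives $\delta(b_j-)=\delta(\tau_j)=O(b_j^K)$. This is (1).

Finally, let $\tau\uparrow b_j$ in \eqref{eq:frozen} and use \eqref{eq:optimal}. We obtain $q(b_j)=\hat\Gamma_{v_0^2}(b_j)+O(b_j^K)$ for every $K$. So the Taylor series of $q$ is $\hat\Gamma_{v_0^2}$, which proves (2).
\end{proof}

\subsection{Quasi-analyticity}

\begin{prop}\label{prop:qa}
Suppose that $\supp\nu$ contains a nondegenerate interval with left endpoint $0$. Then $F$ is smooth on $[0,\eps]$ for some $\eps>0$, and $F(\tau)-F(0)\sim c\tau^k$ as $\tau\downarrow0$, for some $c>0$ and $k\geq1$. If a second model satisfies the same assumption, and $F$ and $\tilde F$ have the same Taylor series at $0$, then $F=\tilde F$ near $0$.
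\end{prop}

We keep the assumption of the proposition for the rest of this section. By \eqref{eq:optimal}, \eqref{eq:rho} and right continuity, we have $m=\rho$ on $[0,\eps]$ for small $\eps$. We will solve this equation in complex time, on the closed triangle $D$ with vertices $i\eps$, $-i\eps$ and $\eps$. The angle of $D$ at the origin is $\pi$, which is what quasi-analyticity requires. In the next two lemmas, a \emph{holomorphic} function on $D$ is one that is continuous on $D$ and holomorphic in its interior.

\begin{lem}\label{lem:extension}
For all small $\eps$, the functions $m$ and $\Gamma_P$ extend holomorphically from $[0,\eps]$ to $D$. The extensions satisfy \eqref{eq:hierarchy} in the interior, as well as $m=\rho$, $|m|\leq2$ and $\inf_D|\Gamma_{v_1^3}|>0$. Furthermore, $\Gamma_P=\int P(v_0,v_1,\ldots)\,p\,dx$ for functions $v,p$ on $D\times\R$ such that
\[
|v_j|\leq K^{j+1}j!,\qquad\|p(\tau)\|_{L^1}\leq C_0,
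\]
where $K$ and $C_0$ are constants.
\end{lem}

\begin{proof}
Let $\cM$ be the set of holomorphic functions on $D$ bounded by $2$, with the uniform distance. For an arbitrary coefficient $m\in\cM$, we solve the two equations in \eqref{eq:system}, prescribing $v(0)=\tanh$ and $p(\eps)=p_\eps$. Here $p_\eps$ is the true density of $X_{q(\eps)}$. We write $\sH_z=e^{z\partial_x^2/2}$, and all integrals in time are along segments. The constants below do not depend on $\eps$ or $m$.

\emph{Step 1: the equation for $v$.} Near the imaginary axis $\sH_z$ is not uniformly smoothing, so we use Cauchy--Kovalevskaya majorants. Let $\cZ$ be the Zhidkov space of bounded complex functions $f$ on $\R$ with $f'\in L^2$. It is a Banach algebra under $\|f\|=\|f\|_\infty+\|f'\|_2$. For $\re z\geq0$, the function $\sH_zf-f$ is obtained from $f'$ by the Fourier multiplier $(e^{-z\omega^2/2}-1)/(i\omega)$, whose $L^2$ norm is at most $C|z|^{1/4}$. Also $\|(\sH_zf)'\|_2\leq\|f'\|_2$. So $\sH_z$ has norm at most $2$ on $\cZ$ for $z\in D$. It is strongly continuous for $\re z\geq0$ and holomorphic for $\re z>0$.

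Define holomorphic $\cZ$-valued functions on $D$ by
\[
v^{(0)}(\tau)=\sH_\tau\tanh,\qquad v^{(n)}(\tau)=\sum_{i+j=n-1}\int_0^\tau\sH_{\tau-z}\big(m\,v^{(i)}\partial_xv^{(j)}\big)(z)\,dz.
\]
Let $[f](r)=\sum_{j\geq0}\|\partial_x^jf\|r^j/j!$, and write $\ll$ for coefficientwise inequality. Then $[fg]\ll[f][g]$ and $[\partial_xf]=[f]'$. Cauchy's estimates on circles of radius $1$ give $[v^{(0)}]\ll c_0(1-r)^{-1}$. By induction,
\[
[v^{(n)}(\tau)]\ll\frac{c_n(2|\tau|)^n}{(1-r)^{2n+1}},\qquad c_n=\frac2n\sum_{i+j=n-1}(2j+1)c_ic_j=2\sum_{i+j=n-1}c_ic_j.
\]
This is the Catalan recursion, so $c_n\leq c_0(8c_0)^n$. Taking $r=1/2$, we find
\[
\|\partial_x^jv^{(n)}(\tau)\|\leq2c_0\,(64c_0\eps)^n\,2^jj!.
\]
For small $\eps$, the sum $v=\sum_nv^{(n)}$ therefore converges, solves the Duhamel form of the equation, and satisfies $|v_j|\leq K^{j+1}j!$. For each fixed $j$, we have $\|v_j-\partial_x^j\tanh\|_\infty=O(\eps)$. Since $v^{(n)}$ is $n$-linear in $m$, the same bounds show that $m\mapsto v_j$ is Lipschitz in the uniform norms, with constant $O(\eps)$.

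\emph{Step 2: the equation for $p$.} Its Duhamel form is
\[
p(\tau)=\sH_{\eps-\tau}p_\eps-\int_\tau^\eps\partial_x\sH_{z-\tau}(m\,v\,p)(z)\,dz.
\]
For $\tau\in D$, all the time increments here lie in the sector $|\arg z|\leq\pi/4$. In this sector the heat kernel gives $\|\sH_z\|\leq C$ and $\|\partial_x\sH_z\|\leq C|z|^{-1/2}$ on $L^1$. So the integral term has norm $O(\sqrt\eps)$ as an operator on holomorphic $L^1$-valued functions on $D$. The equation thus has a unique such solution, and $\|p(\tau)-\sH_{\eps-\tau}p_\eps\|_1=O(\sqrt\eps)$. The map $m\mapsto p$ is Lipschitz with constant $O(\sqrt\eps)$.

\emph{Step 3: the equation for $m$.} Define $\Gamma_P[m]$ from these $v$ and $p$, and define $\rho[m]$ by \eqref{eq:rho}. For fixed $P$, the first two steps give
\[
\Gamma_P[m](\tau)=\int P(\tanh,\tanh',\ldots)\,p_\eps\,dx+O(\sqrt\eps).
\]
As $\eps\to0$, this tends to the true value $\Gamma_P(0)$, uniformly in $\tau$ and $m$. Hence $\Gamma_{v_1^3}[m]$ stays away from $0$, and $\rho[m]$ is uniformly close to the true value $\rho(0)=1-F(0)\in[0,1]$. For small $\eps$, the map $m\mapsto\rho[m]$ therefore sends $\cM$ to itself and has Lipschitz constant $O(\sqrt\eps)$. So it has a fixed point.

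The same construction on $[0,\eps]$ in place of $D$ gives a contraction on continuous functions bounded by $2$. The restriction of our fixed point is fixed by it. So is the true function $1-F$, because the true $v$ and $p$ are the unique bounded solutions of their Duhamel equations. The two functions thus agree on $[0,\eps]$. Finally, \eqref{eq:hierarchy} extends from $(0,\eps)$ by analytic continuation.
\end{proof}

\begin{lem}\label{lem:gevrey}
There is a constant $L$ such that $|m^{(k)}|\leq2L^k(2k+6)!$ in the interior of $D$, for all $k\geq0$.
\end{lem}

\begin{proof}
Give $v_j$ the weight $j+1$. Give the monomial $v_{j_1}\cdots v_{j_r}$ the norm $j_1!\cdots j_r!$, and extend this to a weighted $\ell^1$ norm on polynomials. The operators $\cA$ and $\cB$ raise the weight by $2$. They multiply the norm of a monomial of weight $w$ by at most
\[
\tfrac12\sum_{a\neq b}(j_a+1)(j_b+1)\qquad\text{and}\qquad\tfrac12\sum_aj_a(j_a+1),
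\]
respectively, and both factors are at most $w^2$.

Fix an interior point of $D$. At this point, let $a_k=|m^{(k)}|$, and let $\gamma_{k,w}$ be the supremum of $|\Gamma_P^{(k)}|$ over homogeneous $P$ of weight $w$ and norm $1$. Differentiating \eqref{eq:hierarchy} and the identity $2m\Gamma_{v_1^3}=\Gamma_{v_2^2}-q''$, we get
\begin{align}
\gamma_{k+1,w}&\leq w^2\Big(\gamma_{k,w+2}+\sum_{i=0}^k\binom kia_i\gamma_{k-i,w+2}\Big),\label{eq:rec1}\\
a_{k+1}&\leq C\Big(\gamma_{k+1,6}+|q^{(k+3)}|+\sum_{i=0}^k\binom{k+1}ia_i\gamma_{k+1-i,6}\Big).\label{eq:rec2}
\end{align}
We will use the inequality
\begin{equation}\label{eq:comb}
\sum_{i=0}^k\binom{k+1}i(2i+6)!\,(n-2i)!\leq C\,n!\qquad\text{for }n\geq2k+8.
\end{equation}
To see it, note that $\binom n{2i}\geq\binom{k+1}i\binom{k+7}i$. So the $i$-th term is at most $n!\,(2i+6)^6/\binom{k+7}i$. The denominator is at least $\binom{i+8}8$ for $i<k$, and it equals $\binom{k+7}7$ for $i=k$.

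We claim that if $L$ is large, then for all $k\geq0$ and $w\geq6$,
\[
\gamma_{k,w}\leq C_0K^wL^k\frac{(w+2k)!}{w!},\qquad a_k\leq2L^k(2k+6)!.
\]
For $k=0$ this follows from Lemma \ref{lem:extension}. Suppose that it holds up to order $k$. By \eqref{eq:rec1} and \eqref{eq:comb},
\[
\gamma_{j+1,w}\leq C_1K^wL^j\frac{(w+2j+2)!}{w!}\qquad\text{for }0\leq j\leq k.
\]
Insert this into \eqref{eq:rec2}. Using \eqref{eq:comb} with $n=2k+8$, and Cauchy's estimates for $q$, we obtain $a_{k+1}\leq C_2L^k(2k+8)!$. The constants $C_1$ and $C_2$ do not depend on $k$, $w$, the point of $D$, or $L$ once $L$ is large. Taking $L\geq\max\{C_1/C_0,C_2\}$ closes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:qa}}]
Since $D$ is convex, Lemma \ref{lem:gevrey} shows that all derivatives of $m$ extend continuously to $D$. In particular $F$ is smooth on $[0,\eps]$.

Take the same $\eps$ and $L$ for the two models, and suppose that the Taylor series of $f=m-\tilde m$ at $0$ vanishes. By Taylor's formula, for all $k\geq1$ and $\tau\in D$,
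\[
|f(\tau)|\leq4L^k\frac{(2k+6)!}{k!}|\tau|^k\leq C(C'k|\tau|)^k.
\]
Choosing $k$ near $1/(eC'|\tau|)$ gives $|f(\tau)|\leq Ce^{-c/|\tau|}$ on $D$. The map $z\mapsto1/z$ sends the half-plane $\re z\geq2/\eps$ into the interior of $D$. Thus $f(1/z)$ is holomorphic and $O(e^{-c|z|})$ on a half-plane. Such a function vanishes identically \cite[\S5.8]{Titchmarsh}, as in the proof of Watson's uniqueness theorem for asymptotic series. Hence $F=\tilde F$ on $[0,\eps]$.

The same argument applies to $f=m-m(0)$. This function is not zero, because $[0,\eps]\subset\supp\nu$. So the Taylor series of $F-F(0)$ has a first nonzero coefficient, which is positive by monotonicity.
\end{proof}

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:two}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:one}}]
The integrals in \eqref{eq:Gk} are almost sure limits of averages over the sample $(\sigma^\ell)$, and every $R_{\ell\ell'}$ lies in $\supp\zeta$. Hence (2) implies (3), which clearly implies (1). If (2) holds and $\supp\zeta$ is infinite, then $\xi=\tilde\xi$ by analyticity.

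Now assume (1). By Theorem \ref{thm:moments},
\[
h=\tilde h,\qquad T=\tilde T,\qquad F(0)=\tilde F(0),\qquad Z_n=\tilde Z_n\ \text{ for all }n.
\]
If $T=0$, then $\zeta=\tilde\zeta=\delta_0$ and (2) holds. So let $T>0$. We claim that $\nu=\tilde\nu$.

If $0$ is isolated in either support, the claim follows from Lemma \ref{lem:isolated}. Suppose that it is isolated in neither. As $\zeta$ is regular, Proposition \ref{prop:qa} applies to $\nu$, so that $F(\tau)-F(0)\geq c\tau^k$ near $0$.

We first show that $\tilde\zeta$ is regular too. If not, let $b=b_j$ be given by Proposition \ref{prop:gaps}(1) for $\tilde\nu$. Then $\tilde F-F(0)\leq C_Kb^K$ on $[0,b)$. For large $j$, Lemma \ref{lem:compare} with $n=\lceil b^{-2}\rceil$ gives
\[
0=Z_n-\tilde Z_n\geq c'b^{4k+6}-C_K'b^{K-4}-e^{-2/b}.
\]
With $K=4k+11$, the right side is positive for large $j$, a contradiction.

Proposition \ref{prop:qa} therefore applies to both models. Suppose that the Taylor series of $F$ and $\tilde F$ at $0$ differ. After exchanging the models if necessary, we have $F-\tilde F\geq c\tau^l$ on some interval $[0,b]$, with $b,c>0$. For large $n$, Lemma \ref{lem:compare} gives
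\[
0=Z_n-\tilde Z_n\geq c'n^{-2l-3}-e^{-4(n-1)b}>0,
\]
again a contradiction. So the two series agree, and $F=\tilde F$ near $0$ by Proposition \ref{prop:qa}. Lemma \ref{lem:doubling} now proves the claim.

It remains to undo the change of time. The function $v$ and the laws $p(\tau)$ in \eqref{eq:system} depend only on $h$, $T$ and $\nu$. Hence $\Gamma_{v_0^2}$ is the same for the two models, and \eqref{eq:optimal} shows that $q=\tilde q$ on $\supp\nu$. Taking images of $\nu$ gives $\zeta=\tilde\zeta$. Finally, $\xi'(q(\tau))=T-\tau=\tilde\xi'(q(\tau))$ for every $\tau\in\supp\nu$. This proves (2).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:two}}]
The one-site marginals agree. If either Parisi measure is regular, we apply Theorem \ref{thm:one}. Suppose that neither is. Theorem \ref{thm:moments} gives $h=\tilde h$, $T=\tilde T$ and $F(0)=\tilde F(0)$. By Lemma \ref{lem:state}, the law of $\tanh X_{q_*}$ is the same in the two models. By Proposition \ref{prop:gaps}(2), the analytic functions $q$ and $\tilde q$ then agree near $0$. Hence $\xi'=\tilde\xi'$ on an interval, and so $\xi=\tilde\xi$. The two models coincide, and (2) and (3) follow from the uniqueness of the Parisi measure.
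\end{proof}

\appendix
\section{Cascades and the Ghirlanda--Guerra identities}

We recall the following from \cite[Chapter 2]{PBook}. For any probability measure $\zeta$ on $[0,1]$, the overlap array of the Ruelle probability cascade is exchangeable and ultrametric, and $R_{12}$ has law $\zeta$. It satisfies the Ghirlanda--Guerra identities: given $(R_{\ell\ell'})_{\ell,\ell'\leq n}$, the law of $R_{1,n+1}$ is
\begin{equation}\label{eq:GG}
\frac1n\,\zeta+\frac1n\sum_{\ell=2}^n\delta_{R_{1\ell}}.
\end{equation}
These properties determine the law of the off-diagonal entries.

Let $(1-V_{\ell\ell'})$ be this array for the uniform measure on $[0,1]$. Up to a change of time, $V$ is the array of merging times of the Bolthausen--Sznitman coalescent \cite{BS}. Let $\nu$ be a compactly supported probability measure on $[0,\infty)$, with distribution function $F$ and quantile function $\kappa$. Thus $\kappa(t)\leq r$ if and only if $t\leq F(r)$. The array $\tau_{\ell\ell'}=\kappa(V_{\ell\ell'})$, with zero diagonal, satisfies $\tau_{12}\leq\tau_{13}\vee\tau_{23}$, and it satisfies \eqref{eq:GG} with $\nu$ in place of $\zeta$. By the uniqueness just quoted, the array in \eqref{eq:Zn} has a law of this form.

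\begin{lem}\label{lem:cascade}
Let $n\geq2$, and let all indices range over $\{1,\ldots,n\}$.
\begin{enumerate}
\item For every Borel set $J\subset[0,t]$, where $t\leq1$, we have $\PP(V_{12}\in J,\ \max V_{\ell\ell'}\leq t)\geq|J|/(n-1)$. Moreover $\PP(\max\tau_{\ell\ell'}\leq r)=\pi_n(F(r))$, where
\[
\pi_n(t)=\prod_{j=1}^{n-1}\frac{j-1+t}j\geq\frac t{n-1},
\]
and $\pi_n(t)=n^{t-1+o(1)}$ for fixed $t>0$.
\item For $b>0$, consider the equivalence relation $\tau_{\ell\ell'}<b$. If it has more than one class, then at least $n-1$ pairs $\ell<\ell'$ satisfy $\tau_{\ell\ell'}\geq b$. In that case there are at least $2(n-2)$ such pairs, unless there are exactly two classes, of sizes $n-1$ and $1$.
\item Let $I$ be $\{0\}$ or $[0,b)$, and let $A_n=\E[e^{-4S_n};\ \text{all }\tau_{\ell\ell'}\in I]$. Let $E_n$ be the event that the relation $\tau_{\ell\ell'}\in I$ has exactly two classes, of sizes $n-1$ and $1$. For $n\geq3$,
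\[
\E[e^{-4S_n};E_n]=\frac n{n-1}\,A_{n-1}\int_{[0,\infty)\setminus I}e^{-4(n-1)\tau}\,d\nu(\tau).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By ultrametricity, $\max V_{\ell\ell'}=\max_\ell V_{1\ell}$. Condition on the first $j$ replicas, and suppose that $V_{1\ell}\leq t$ for all $\ell\leq j$. By \eqref{eq:GG}, $V_{1,j+1}\leq t$ with probability $(j-1+t)/j$, which is at least $(j-1)/j$. Multiplying these probabilities gives (1).

For (2), two classes of sizes $j$ and $n-j$ separate $j(n-j)$ pairs, and three or more classes separate at least $2n-3$ pairs.

For (3), there are $n$ choices for the singleton, and by symmetry we may take it to be the last replica. Ultrametricity then forces $\tau_{\ell n}=\tau_{1n}$ for all $\ell<n$, so that $S_n=S_{n-1}+(n-1)\tau_{1n}$. Condition on the first $n-1$ replicas, with all their distances in $I$. By \eqref{eq:GG}, the conditional law of $\tau_{1n}$ agrees with $\nu/(n-1)$ outside $I$. The formula follows.
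\end{proof}

\end{document}
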